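\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\B}[1]{\bm{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fin}{\hfill~$\Box$}

\begin{document}

\title{On the Achievability of Shannon's Cone Packing Bound with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shannon's 1959 converse bound describes an ideal code whose decision regions are circular cones filling the space. Without feedback, disjoint cones of a given angle fill only an exponentially small fraction of it. We prove that, with noiseless feedback and constant energy codewords, they can fill a fraction that is independent of the block-length. This holds uniformly over all half-angles bounded away from $90^\circ$, that is, over all rates bounded away from zero. At such rates a single code is therefore within a constant number of bits of optimal at every signal to noise ratio, for every unknown non-negative gain, for every noise with a radially non-increasing density, and against adversarial noise of bounded energy. The code is deterministic and, at a fixed rate, needs polynomially many arithmetic operations. We also show that the chi-squared form of the Polyanskiy-Poor-Verd\'u bound, with optimized output variance, exceeds Shannon's bound by at most three bits plus about one channel use, whenever the latter allows more than two messages.
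\end{abstract}

\begin{IEEEkeywords}
Cone packing, Converse, Feedback, Finite block-length regime, Universal coding.
\end{IEEEkeywords}

\section{Introduction}

The standard benchmark for finite block-length codes in additive white Gaussian noise (AWGN) is Shannon's cone packing bound \cite{Shannon59}. For constant energy codewords it is the best bound obtainable from the converse of Polyanskiy, Poor, and Verd\'u (PPV) \cite{PPV10,Polyanskiy13}. A Gaussian auxiliary distribution in that converse gives a closely related bound in terms of $\chi^2$ distributions, whose evaluation was addressed by Erseghe \cite{Erseghe15} (see also \cite{Vazquez}). Such bounds are evaluated in the hope that they describe the best code. Yet the geometry behind them is far from realizable, since disjoint cones of a fixed angle fill an exponentially small part of the space \cite{Rankin55}. At low rates even the error exponent of the bound is not achievable \cite{Shannon59}.

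Feedback is known to help. Pinsker \cite{Pinsker68} showed that, on a given Gaussian channel with feedback and at a given rate below capacity, the optimal error probability agrees with Shannon's bound up to a factor. Fong and Tan \cite{FongTan} showed that feedback does not change the normal approximation up to its third-order term. In both works the energy of every codeword is limited, as it is here; a constraint on expected energy leads to very different behavior \cite{SK66}. The feedback capacity under norm-limited deterministic noise is studied in \cite{NormLimited}. In Hamming space, packing with feedback is the subject of the liar games of \cite{Berlekamp64,Spencer92}.

In this paper we show that feedback realizes Shannon's geometry itself, up to a constant. Our main result (Theorem~\ref{th:main}) is a feedback code whose cones are pairwise disjoint and fill a fraction of the space that does not decay with the dimension. The statement concerns every received vector and involves no noise distribution. Hence, unlike a result for one given channel, it yields one code that is nearly optimal on a whole family of channels at once. It also determines, within a constant factor, the largest constant energy feedback code that corrects all noise of bounded energy. We assume throughout that the feedback is exact and that the rate is bounded away from zero. The constant depends on that lower bound, and we do not evaluate it.

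The construction combines two known ideas. The first is to imitate a random process deterministically by splitting a population in prescribed proportions, as Cooper and Ellis do in liar games \cite{CooperEllis}. The second is to move orthogonally to the current position, as in Spencer's balancing game \cite{Spencer77}. We use the first to imitate a random spherical code, and the second to eliminate the messages that rounding leaves over.

Section~\ref{sec:conv} introduces the notation and the converse bound with feedback. Section~\ref{sec:pack} states the main theorem and describes the code. Section~\ref{sec:app} gives the applications, including the comparison with the $\chi^2$ bound. All proofs are in the Appendix.

\section{The Converse Bound}\label{sec:conv}

\subsection{Notation for the feedback scenario}

A \emph{feedback code} of length $n\ge2$ gives each transmitted symbol as a Borel function of the message $m\in\{1,\dots,M\}$ and of the earlier channel outputs. Its rate is $R=\frac1n\log_2M$. We write $\B x(m,\B y)\in\mathbb R^n$ for the word produced by message $m$ along an output sequence $\B y$, and we require
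\begin{equation}\label{eq:energy}
\|\B x(m,\B y)\|^2=E\qquad\text{for all $m$ and $\B y$}.
\end{equation}

By an \emph{isotropic channel} we mean
\begin{equation}\label{eq:channel}
\B y=g\,\B x+\B z ,
\end{equation}
where the gain $g\ge0$ may be random but is constant over the block, and $\B z$ has a density $f(\|\B z\|)$ with $f$ non-increasing. The message, the gain and the noise are independent. The AWGN channel has $g=1$ and $\B z\sim\mathcal N(\B 0,\sigma_z^2\B I_n)$, and its signal to noise ratio (SNR) is $\Omega=E/(n\sigma_z^2)$. We write $t_+=\max(t,0)$, and $Q(\cdot)$ for the Gaussian tail function.

\subsection{Notation for cones}

The fraction of the space filled by a circular cone of half-angle $\theta\in(0,\pi)$ is
\begin{equation}
A_n(\theta)=\frac{\Gamma(\frac n2)}{\sqrt\pi\,\Gamma(\frac{n-1}2)}\int_0^\theta\sin^{n-2}\phi\;d\phi .
\end{equation}
For $\theta<\frac\pi2$, the substitution $t=\sin\phi/\sin\theta$ and the inequality $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ give the standard estimates
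\begin{equation}\label{eq:cap}
\frac1{\sqrt{2\pi n}}\le\frac{A_n(\theta)}{\sin^{n-1}\theta}\le
\min\Big\{\frac12,\frac1{\sqrt{2\pi(n-1)}\cos\theta}\Big\}.
\end{equation}

The \emph{cone} of message $m$ in a feedback code is
\begin{equation}\label{eq:cone}
\cK_m(\theta)=\Big\{\B y\;\Big|\;\ip{\B x(m,\B y)}{\B y}>\sqrt E\,\|\B y\|\cos\theta\Big\}.
\end{equation}
It consists of the outputs that make an angle less than $\theta$ with the word that $m$ would have sent. Without feedback it is an ordinary circular cone. We call the code a \emph{$\theta$-packing} if its $M$ cones are pairwise disjoint, and we call $MA_n(\theta)$ its \emph{density}. Scaling all words does not change the cones, so the value of $E$ is immaterial here.

For a given isotropic channel, let $P(\theta)$ be the probability that a fixed word of energy $E$, sent without feedback, is received outside its cone. Feedback deforms the cones, but it changes neither their size nor this probability. The proof uses the generating function argument of \cite{FongTan}.

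\begin{theorem}\label{th:inv}
For every feedback code, every message $m$, and every Borel function $F\ge0$,
\begin{equation}\label{eq:inv}
\int F\big(\ip{\B x(m,\B y)}{\B y},\|\B y\|\big)d\B y=\int F\big(\sqrt E\,y_1,\|\B y\|\big)d\B y .
\end{equation}
On every isotropic channel, $\Prob[\B y\notin\cK_m(\theta)\,|\,m]=P(\theta)$.\fin
\end{theorem}

Each cone thus has standard Gaussian measure $A_n(\theta)$, so the density of a packing is at most one. Moreover, a decoder that outputs $m$ on $\cK_m(\theta)$ has maximal error probability at most $P(\theta)$.

\subsection{Converse theorem with feedback}

For real $M>1$, Shannon's bound is
\begin{equation}\label{eq:shannon}
\underline P_e(M)=P(\theta),\qquad\text{where } A_n(\theta)=1/M .
\end{equation}
Thanks to Theorem~\ref{th:inv}, Shannon's argument remains valid with feedback (compare \cite{Pinsker68,FongTan}).

\begin{theorem}\label{th:conv}
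On an isotropic channel, every feedback code with $M\ge2$ equally likely messages has average error probability at least $\underline P_e(M)$.\fin
\end{theorem}

\section{Cone Packings of Positive Density}\label{sec:pack}

\subsection{Main result}

\begin{theorem}\label{th:main}
For every $\theta_0\in(0,\frac\pi2)$ there is $\delta>0$ such that, for all $n\ge2$ and all $0<\theta\le\theta_0$, some feedback code of length $n$ is a $\theta$-packing with
\begin{equation}
M\,A_n(\theta)\ge\delta .
\end{equation}
Suppose in addition that $\theta\ge\theta_1>0$, and let $\delta$ depend also on $\theta_1$. Then encoding, and recovering $m$ from any $\B y\in\cK_m(\theta)$, take a number of real arithmetic operations (including rounding and square roots) polynomial in $n$, given a table of polynomial size.\fin
\end{theorem}

The rest of this section describes the code. Since both terminals know the past outputs, both can follow what every message would have sent. Most messages imitate a random spherical code, in proportions that are rounded down to integers. The few that are left over enter a knockout tournament. There, every loser spends all its energy almost orthogonally to the output, whatever that output is.

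\subsection{Parameters and state of a message}

We choose the scale
\begin{equation}
\mu=\frac1{\sin\theta},\quad E=\mu^2n,\quad T=E\cos^2\theta=E-n .
\end{equation}
The function $(1+\ln t)/t$ decreases from the value $1$ at $t=1$. Hence there is $\eta\in(0,\frac1{10})$, depending only on $\theta_0$, such that
\begin{equation}\label{eq:eta}
1+\ln\mu^2\le(1-10\eta)\mu^2 .
\end{equation}
The letter $K$ denotes constants that depend only on $\theta_0$ and may change from line to line. We then choose, in this order, a large integer $k_0\ge2/\eta^2$, a large number $\mu_1\ge2$, and a small $c>0$. The constants $K$ do not depend on these three choices, and the lemmas below hold once they are made suitably. We take $M=\lfloor c/A_n(\theta)\rfloor$, and assume that $M\ge1$ and $n\ge8k_0\mu_1$. The other cases are elementary.

It is convenient to number the channel uses \emph{backwards}, so that the symbols are sent in the order $x_n,\dots,x_1$. \emph{Time $k$} is the moment at which $k$ uses remain. Let $r_k^2=\sum_{i>k}y_i^2$. At time $k$ a message has an \emph{unspent energy}, a \emph{projection}, and a \emph{budget}, given respectively by
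\begin{equation}\label{eq:state}
\begin{gathered}
u_k=E-\sum_{i>k}x_i^2,\qquad p_k=\frac1{r_k}\sum_{i>k}x_iy_i,\\
b_k=(p_k)_+^2+u_k-T ,
\end{gathered}
\end{equation}
with $p_k=0$ if $r_k=0$. Let $\B x',\B y'$ be the inputs and outputs between times $k$ and $l<k$. For $a\ge0$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:cs}
\ip{\B x'}{\B y'}\le a\|\B y'\|\ \Longrightarrow\ (p_l)_+^2\le(p_k)_+^2+a^2 .
\end{equation}
Taking $a=\|\B x'\|$ shows that the budget never increases from its initial value $b_n=n$. Furthermore, $\B y\in\cK_m(\theta)$ if and only if $b_0>0$. We therefore call a message \emph{dead} once its budget is at most zero. Whatever it sends afterwards, the output will not be in its cone.

A message for which no symbol is prescribed below sends zero, except at the last use, where it sends the square root of its unspent energy. This ensures \eqref{eq:energy}.

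\subsection{The reference random word}

Let $\B X$ be uniform on the sphere of radius $\sqrt E$, and put $S_k=\sum_{i\le k}X_i^2$ and $B_k=X_k^2/S_k$. The variables $B_k$ and the signs of the $X_k$ are all independent. Let $\lfloor\cdot\rfloor_k$ denote rounding down to a multiple of $k^{-2}$. Starting from $\hat u_n=E$, define for $k=n,\dots,k_0+1$
\begin{equation}\label{eq:ref}
\begin{split}
\hat X_k&=\operatorname{sign}(X_k)\sqrt{\lfloor\hat u_kB_k\rfloor_k}\,,\\
\hat u_{k-1}&=\lfloor\hat u_k(1-B_k)\rfloor_k ,
\end{split}
\end{equation}
and let $\hat X_k=X_k$ for $k\le k_0$. We call the pair $(\hat X_k,\hat u_{k-1})$ the \emph{move} at use $k$. Every move satisfies
\begin{equation}\label{eq:move}
0\le\hat u_k-\hat X_k^2-\hat u_{k-1}<2k^{-2}.
\end{equation}
By induction $\hat u_k\le S_k$, so that $|\hat X_i|\le|X_i|$ for all $i$. Summing \eqref{eq:move} then gives, for $k\ge k_0$,
\begin{equation}\label{eq:labels}
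\hat u_k\le S_k\le E-\sum_{i>k}\hat X_i^2\le\hat u_k+1 .
\end{equation}
We condition on the event that energy is spent at a steady pace,
\begin{equation}\label{eq:tube}
\cT=\Big\{|\hat u_k-\mu^2k|\le\tfrac12\eta^2\mu^2k\ \text{ for }k_0\le k\le n\Big\}.
\end{equation}
This event restricts each $\hat u_k$ separately, so conditioning preserves the Markov property. Given $\cT$ and all earlier moves, the move at use $k$ has a law $\pi_k(\cdot|\hat u_k)$ that depends only on $\hat u_k$. These laws form the table in Theorem~\ref{th:main}.

\begin{lemma}\label{le:ref}
We have $\Prob[\cT]\ge\frac12$. Let $k=0$ or $k_0\le k\le(1-\eta)n$, and let $\B v$ be a unit vector with $v_i=0$ for $i\le k$. Then, for every real $\beta$,
\begin{multline}\label{eq:tail}
\Prob\Big[\ip{\hat{\B X}}{\B v}_+^2+S_k-T\ge\beta\,\Big|\,\cT\Big]\\
\le K A_n(\theta)\,\mu^k e^{\frac12(1+2\eta)k-\frac12\beta}.
\end{multline}
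\fin
\end{lemma}

\subsection{Deterministic imitation of the reference}

Initially all messages are \emph{active}. An active message carries two labels $(\hat u_k,\hat p_k)$, initially $(E,0)$. Active messages with equal labels form a \emph{class}.

At use $k>k_0$, consider a class with $N$ members. Each move $(x,\hat u')$ is assigned to
\begin{equation}\label{eq:deal}
\big\lfloor N\,\pi_k(x,\hat u'|\hat u_k)\big\rfloor
\end{equation}
of them, and the remaining members are \emph{set aside}. A message with move $(x,\hat u')$ sends $x$ and takes $\hat u_{k-1}=\hat u'$. When $y_k$ is known, it takes as $\hat p_{k-1}$ the number
\begin{equation}\label{eq:phat}
(r_k\hat p_k+xy_k)/r_{k-1}
\end{equation}
rounded up to a multiple of $k^{-2}/\sqrt E$, or zero if $r_{k-1}=0$.

By \eqref{eq:move}, and because $r_k\le r_{k-1}$, the labels satisfy
\begin{equation}\label{eq:err}
0\le u_k-\hat u_k\le1,\qquad 0\le\hat p_k-p_k\le\frac1{k\sqrt E}.
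\end{equation}
Define $\hat b_k=(\hat p_k)_+^2+\hat u_k+1-T$. Since $|p_k|\le\sqrt E$,
\begin{equation}\label{eq:bhat}
b_k\le\hat b_k\le(p_k)_+^2+\hat u_k+2-T\le b_k+2 .
\end{equation}
A message with $\hat b_k\le0$ is dead and ceases to be active. Messages that are set aside also cease to be active.

\begin{lemma}\label{le:deal}
For every output sequence and $k_0\le k\le n$:
\begin{enumerate}
\item[a)] if $k\le(1-\eta)n$, the number of active messages with $\hat b_k\ge\beta$ is at most $Kc\,\mu^ke^{\frac12(1+2\eta)k-\frac12\beta}$;
\item[b)] every active message has
\begin{equation}\label{eq:margin}
\hat b_k\le(1+2\eta+\ln\mu^2)\,k\le(1-7\eta)\,\hat u_k ;
\end{equation}
\item[c)] at most $K\mu^6k^9$ messages are set aside at use $k$.\fin
\end{enumerate}
\end{lemma}

It is essential that the bound in c) depends on the remaining time $k$ and not on $n$.

\subsection{The tournament}

A \emph{duel} of length $J$ is played by two messages, whose unspent energies at its start are $u^{(1)}$ and $u^{(2)}$. It keeps a vector $\B w\in\mathbb R^2$, initially zero. At each use, a unit vector $\B v\perp\B w$ is chosen by a fixed rule, and message $j$ sends $\sqrt{u^{(j)}}\,a\,v_j$. After the output $y$ is seen, $\B w$ is replaced by $\B w+a\,y\,\B v$. Here $a$ is the largest number, not above $\sqrt{2/J}$, for which neither of the running sums $\sum a^2v_j^2$ exceeds one.

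The duel stops when one of these sums reaches one. The corresponding message has no energy left and \emph{loses}; in a tie, the first message loses. A full step adds $2/J$ to the total of the two sums, so the duel stops within $J$ uses. By orthogonality $\|\B w\|^2=\sum a^2y^2$. Therefore, over the duel, message $j$ accumulates
\begin{equation}\label{eq:duel}
\ip{\B x'}{\B y'}=\sqrt{u^{(j)}}\,w_j\le\sqrt{2u^{(j)}/J}\;\|\B y'\| .
\end{equation}
This holds for all outputs, whatever their scale.

Let $k_1$ be the power of two in $[2k_0\mu,4k_0\mu)$. For each power of two $L$ with $k_1\le L<n$, \emph{epoch $L$} consists of the uses $L/2<k\le L$. Its entrants are the messages set aside at the uses $L<k\le2L$, together with the winner of epoch $2L$, if there is one. By Lemma~\ref{le:deal} and $\mu\le L$, they number at most $KL^{16}\le L^{17}$.

The epoch contains $\rho_L=17\log_2L$ rounds of $J_L=\lfloor L/(2\rho_L)\rfloor$ uses each. In every round the remaining entrants are paired, with at most one left idle, and all pairs duel simultaneously. At most one entrant, the winner, remains at the end. Messages set aside at uses $k\le k_1$ do not play.

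\begin{lemma}\label{le:duel}
Let a message be set aside with unspent energy $u$. From then until time $k_0$, its projection satisfies
\begin{equation}\label{eq:low}
p_+^2\le T-6\eta u .
\end{equation}
In particular, every loser is dead, and the last winner is either dead or has unspent energy greater than $6\eta u$.\fin
\end{lemma}

\subsection{The last uses}

When $\mu\le\mu_1$, we will see that no message is active at time $k_1$, so only the last winner can survive. When $\mu>\mu_1$, each channel use carries many bits, and the last $k_0$ uses cannot be wasted. At time $k_0$, every message that is active or not dead is then given a unit vector $\B\omega_m\in\mathbb R^{k_0}$. It sends $\sqrt{u_{k_0}}\,\B\omega_m$ without further feedback.

\begin{lemma}\label{le:last}
If $\mu>\mu_1$, the vectors $\B\omega_m$ can be chosen at time $k_0$ so that no continuation of the output lies in two cones.\fin
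\end{lemma}

\section{Application Examples}\label{sec:app}

\subsection{One code for all isotropic channels}

On the AWGN channel, for $0<P_e<1$, let $R^*$ be the largest rate of a feedback code with error probability at most $P_e$, in either the average or the maximal sense. Shannon's bound on the rate is
\begin{equation}
\overline R=-\tfrac1n\log_2A_n(\theta_e),\qquad\text{where }P(\theta_e)=P_e .
\end{equation}

\begin{theorem}\label{th:univ}
For every $R_0>0$ there is a constant $\kappa$ such that, for all $n\ge2$:
\begin{enumerate}
\item[a)] for every integer $M\ge2^{nR_0}$ there are one feedback code and one decoder, with $M$ messages, whose average and maximal error probabilities satisfy
\begin{equation}\label{eq:univ}
\underline P_e(M)\le P_e\le\underline P_e(2^\kappa M)
\end{equation}
on every isotropic channel;
\item[b)] on the AWGN channel, for all $\Omega$ and $P_e$ with $\overline R\ge R_0$,
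\begin{equation}\label{eq:rate}
\overline R-\kappa/n\le R^*\le\overline R .
\end{equation}
\end{enumerate}
\fin
\end{theorem}

By Theorem~\ref{th:conv}, the code in a) is at least as reliable as any feedback code that carries $\kappa$ more bits, even one designed for the actual channel. It needs no knowledge of the noise level or of the gain. It thus covers quasi-static amplitude fading without pilots, as well as Gaussian noise whose variance is random from block to block. Part b) holds with the same constant however fast $P_e$ decays with $n$, and however large the SNR is.

\subsection{Relation with the chi-squared bound}

Consider the AWGN channel with $\sigma_z=1$, and the auxiliary distribution $\mathcal N(\B0,\sigma^2\B I_n)$ with $\sigma>1$. Put $\alpha=\sigma^2/(\sigma^2-1)$. The Neyman-Pearson test in the PPV converse accepts on a ball $\|\B y-\alpha\B x\|^2\le\lambda$ \cite{Erseghe15,Vazquez}. Its missed detection and false alarm probabilities are
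\begin{equation}\label{eq:chi}
\begin{split}
P_{\rm MD}&=1-F_\chi\big(\lambda;n,(\alpha-1)^2n\Omega\big),\\
P_{\rm FA}&=F_\chi\big(\lambda/\sigma^2;n,\alpha^2n\Omega/\sigma^2\big),
\end{split}
\end{equation}
where $F_\chi(\cdot;n,s)$ is the $\chi^2$ distribution function of order $n$ and non-centrality $s$. The choice $\sigma^2=1+\Omega$ is the one evaluated in \cite{Erseghe15}. Let $\overline R_\chi$ be the infimum over $\sigma>1$ of $-\frac1n\log_2P_{\rm FA}$, with $\lambda$ fixed by $P_{\rm MD}=P_e$.

\begin{theorem}\label{th:chi}
For all $n\ge2$, $\Omega>0$ and $Q(\sqrt{n\Omega})<P_e<1$,
\begin{equation}
\overline R\le\overline R_\chi\le\frac n{n-1}\,\overline R+\frac3n .
\end{equation}
\fin
\end{theorem}

The condition on $P_e$ says only that $2^{n\overline R}>2$. If also $\overline R\ge R_0$, then \eqref{eq:rate} gives
\begin{equation}
(n-1)\overline R_\chi-\kappa-3\le nR^*\le n\overline R_\chi .
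\end{equation}
The expressions \eqref{eq:chi} therefore give the limit of feedback codes to within one channel use and a constant number of bits.

\subsection{Adversarial noise}

Let $M^*(n,\theta)$ be the largest size of a feedback code satisfying \eqref{eq:energy} that is decoded correctly from $\B y=\B x+\B z$ for every $\B z$ with $\|\B z\|^2<E\sin^2\theta$. The noise may be chosen with full knowledge of the code and of the message. This is a Euclidean version of the liar game.

\begin{theorem}\label{th:adv}
For $n\ge2$ and $0<\theta\le\theta_0<\frac\pi2$, with $\delta$ as in Theorem~\ref{th:main},
\begin{equation}
\delta/A_n(\theta)\le M^*(n,\theta)\le1/A_n(\theta).
\end{equation}
\fin
\end{theorem}

By \eqref{eq:cap}, $M^*(n,\theta)$ is thus of exact order $\sqrt n/\sin^{n-1}\theta$ in this range. Without feedback, at most $2n$ messages are possible as soon as $\theta\ge\frac\pi4$ \cite{Rankin55}.

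\section{Conclusions}

With noiseless feedback, cones of half-angle at most $\theta_0<\frac\pi2$ can be packed with a density that depends only on $\theta_0$. At rates bounded away from zero, Shannon's bound therefore describes the best constant energy feedback code to within a constant number of bits, and one code achieves this on all isotropic channels. The density given by our proof is very small. We do not determine its best value, nor whether it stays bounded below as $\theta_0\to\frac\pi2$.

\appendix

\begin{IEEEproof}[Proof of Theorem~\ref{th:inv}]
Let $\B Z$ be standard Gaussian and $\B x=\B x(m,\B Z)$. Given the earlier coordinates, $x_i$ is a constant. So, for real $s$ and $t>-\frac12$, the conditional mean of
\[
\sqrt{1+2t}\,\exp\Big(sx_iZ_i-tZ_i^2-\frac{s^2x_i^2}{2(1+2t)}\Big)
\]
is one. Multiplying over $i$ and using \eqref{eq:energy}, we obtain
\[
\Ex\, e^{s\ip{\B x}{\B Z}-t\|\B Z\|^2}=(1+2t)^{-\frac n2}\exp\Big(\frac{s^2E}{2(1+2t)}\Big).
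\]
Hence $(\ip{\B x}{\B Z},\|\B Z\|)$ has the same law as for a fixed word. The Gaussian density is a positive function of the norm, and \eqref{eq:inv} follows.

On the channel \eqref{eq:channel}, given $m$ and $g$, each input is a function of the earlier noise samples. We may therefore apply \eqref{eq:inv} with $\B z$ in place of $\B y$, including $f(\|\B z\|)$ as a factor in $F$. This shows that $(\ip{\B x}{\B z},\|\B z\|)$ has the same law as for a fixed word. The angle between $\B x$ and $\B y$ is a function of this pair and of $g$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:conv}]
Given $m$ and $g$, the map from $\B z$ to $\B y$ shifts each coordinate by a function of the earlier ones, so it preserves volume. The output density is therefore $W_m(\B y)=W(\|\B y\|,t_m)$, where $t_m$ is the cosine of the angle between $\B x(m,\B y)$ and $\B y$, and
\[
W(r,t)=\Ex\, f\Big(\sqrt{r^2-2g\sqrt E\,rt+g^2E}\,\Big).
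\]
This function is non-decreasing in $t$. Let $A_n(\theta)=1/M$ and $W_0(\B y)=W(\|\B y\|,\cos\theta)$. Then $W_m\ge W_0$ on $\cK_m(\theta)$, and $W_m\le W_0$ almost everywhere outside it. By \eqref{eq:inv}, $\int_{\cK_m}W_0=\frac1M\int W_0$, so $W_0$ is integrable. For the decision regions $\mathcal D_m$ we obtain
\begin{align*}
\int_{\mathcal D_m}(W_m-W_0)&\le\int_{\cK_m}(W_m-W_0)\\
&=1-P(\theta)-\frac1M\int W_0 .
\end{align*}
Summing over $m$ gives $\sum_m\int_{\mathcal D_m}W_m\le M(1-P(\theta))$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:ref}]
We can write $S_k/(\mu^2k)=(G_k/k)/(G_n/n)$, where $G_k$ is the sum of the first $k$ squares of a standard Gaussian sequence. By the strong law of large numbers, $\sup_{k\ge k_0}|G_k/k-1|\to0$ as $k_0\to\infty$. Together with \eqref{eq:labels}, this gives $\Prob[\cT]\ge\frac12$ for large $k_0$, uniformly in $n$ and $\mu$.

We first bound the tail for $\B X$ in place of $\hat{\B X}$. Put $j=n-k\ge\eta n$, $H=E-S_k$ and $s=n-\beta$. On $\cT$ we have $S_k\le(1+\eta^2)\mu^2k$, and so
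\begin{equation}\label{eq:H}
H\ge\mu^2j\,(1-\eta^2k/j)\ge(1-\eta)\mu^2j .
\end{equation}
Given $S_k$, the coordinates $i>k$ of $\B X$ are uniform on a sphere of squared radius $H$ in $\mathbb R^j$. The event of interest is $H-\ip{\B X}{\B v}_+^2\le s$. We claim that, under \eqref{eq:H}, its conditional probability is at most
\begin{equation}\label{eq:claim}
K\,n^{-1/2}\mu^{-(j-1)}e^{\frac12(s-j)+\eta^2k}.
\end{equation}
For $s<0$ the event is empty. For $0\le s\le(1-\eta)H$ it is a cap whose half-angle has squared sine $s/H$. By \eqref{eq:cap}, its measure is at most $Kn^{-1/2}(s/H)^{(j-1)/2}$. The claim then follows from \eqref{eq:H} and
\[
(s/j)^{\frac{j-1}2}\le e^{\frac12(s-j+1)},\qquad(1-\eta^2k/j)^{-\frac j2}\le e^{\eta^2k}.
\]
For $s>(1-\eta)H$ we have $s\ge(1-2\eta)\mu^2j$. Then \eqref{eq:eta} gives $\mu^{-(j-1)}e^{\frac12(s-j)}\ge e^{4\eta j}\ge e^{4\eta^2n}$, so \eqref{eq:claim} exceeds one for a suitable $K$. This proves the claim.

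Now $s-j=k-\beta$, and $n^{-1/2}\mu^{-(n-1)}\le\sqrt{2\pi}A_n(\theta)$ by \eqref{eq:cap}. Since $\cT$ implies \eqref{eq:H} and has probability at least $\frac12$, the bound \eqref{eq:tail} holds for $\B X$.

To pass to $\hat{\B X}$ we use the contraction principle for random signs (e.g., \cite[Ch.~4]{LT91}). Condition on all the magnitudes $|X_i|$. They determine $\cT$, $S_k$ and all $|\hat X_i|$, while the signs remain independent and uniform. The function
\[
\varphi(t)=\big(t_+^2+S_k-T-\beta+1\big)_+
\]
is convex. Hence the mean of $\varphi(\sum_i\pm a_iv_i)$ over the signs is even and convex in each $a_i$, and so non-decreasing in $|a_i|$. The left side of \eqref{eq:tail} is therefore at most
\begin{multline*}
\Ex\big[\varphi(\ip{\hat{\B X}}{\B v})\,\big|\,\cT\big]\le\Ex\big[\varphi(\ip{\B X}{\B v})\,\big|\,\cT\big]\\
=\int_{\beta-1}^\infty\Prob\big[\ip{\B X}{\B v}_+^2+S_k-T\ge t\,\big|\,\cT\big]\,dt .
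\end{multline*}
Integrating the bound for $\B X$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:deal}]
a) Fix $\B y$, and give the reference word a label $\hat p_k$ by the same rule \eqref{eq:phat}. For every pair of labels $\ell$, the number $N_k(\ell)$ of active messages carrying it at time $k$ satisfies
\begin{equation}\label{eq:dom}
N_k(\ell)\le M\,\Prob\big[(\hat u_k,\hat p_k)=\ell\,\big|\,\cT\big].
\end{equation}
Indeed, equality holds at time $n$. The new labels are the same function of the old labels and of the move for a message as for the reference. By \eqref{eq:deal}, at most a fraction $\pi_k(x,\hat u'|\hat u_k)$ of a class makes each move. So \eqref{eq:dom} follows by induction.

Let $\B v$ be the unit vector in the direction of the past outputs, or any unit vector on those coordinates if $r_k=0$. By \eqref{eq:labels} and \eqref{eq:bhat}, the reference has
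\begin{equation}\label{eq:refb}
\hat b_k\le\ip{\hat{\B X}}{\B v}_+^2+S_k-T+2 .
\end{equation}
Now sum \eqref{eq:dom}, and use Lemma~\ref{le:ref} and $MA_n(\theta)\le c$.

b) If $k\le(1-\eta)n$, apply a) with $\beta$ equal to the label $\hat b_k$ of the message. The count is at least one, which gives the first inequality once $Kc\le1$. If $k>(1-\eta)n$, then $\hat b_k\le n+2\le(1+2\eta)k$. For the second inequality, \eqref{eq:eta} gives $1+2\eta+\ln\mu^2\le(1-8\eta)\mu^2$, and \eqref{eq:tube} gives $\hat u_k\ge(1-\eta)\mu^2k$.

c) By \eqref{eq:tube}, $\hat u_k$ takes at most $K\mu^2k^3$ values. Fix one of them. By b) and $\hat b_k>0$,
\[
T-\hat u_k-1<(\hat p_k)_+^2\le T .
\]
If $\hat u_k+1<T$, then $\hat p_k$ lies in an interval of length at most $(\hat u_k+1)/\sqrt T$. Otherwise it lies in $[-\sqrt E,\sqrt E]$. In both cases the length is at most $2(\hat u_k+1)\sqrt E/T$. The mesh is $(k+1)^{-2}/\sqrt E$, and $E/T\le K$, so $\hat p_k$ takes at most $K\mu^2k^3$ values.

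A class has at most $K\mu^2k^3$ possible symbols, and by \eqref{eq:move} at most two moves for each symbol. It sets aside fewer messages than it has moves. Multiplying the three counts proves c).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:duel}]
When the message is set aside, \eqref{eq:bhat} and \eqref{eq:margin} give $b\le(1-7\eta)u$, that is, $p_+^2\le T-7\eta u$. By \eqref{eq:cs}, $p_+^2$ does not increase while the message sends zeros. By \eqref{eq:cs} and \eqref{eq:duel}, it increases by at most $2u/J_L$ during a round of epoch $L$. The total increase is at most
\[
u\sum_{L=k_1,2k_1,4k_1,\dots}\frac{2\rho_L}{J_L}\le K\,\frac{\ln^2k_1}{k_1}\,u\le\eta u
\]
for large $k_0$. This proves \eqref{eq:low}. The other statements follow from the definition of the budget.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:last}]
Write $d=k_0$. All states are taken at time $k_0$, subscripts now refer to messages, and $\B y'\in\mathbb R^d$ denotes the remaining outputs.

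1) \emph{All remaining cones are narrow.} For large $\mu_1$, the first inequality in \eqref{eq:margin} shows that an active message always has $b\le u/\mu$. Budgets do not increase. With Lemma~\ref{le:duel}, every message that is not dead therefore has $p_+^2\le T$ and
\[
b/u\le(6\eta\mu)^{-1}=\sin^2\phi ,
\]
where the equality defines $\phi$, and $\phi<\frac\pi8$ for large $\mu_1$. If $\B y$ lies in the cone of this message, then \eqref{eq:cs} forces
\[
\sqrt u\,\ip{\B\omega}{\B y'}>\sqrt{T-p_+^2}\;\|\B y'\|=\sqrt{u-b}\;\|\B y'\| .
\]
So $\B y'$ is non-zero and makes an angle less than $\phi$ with $\B\omega$.

2) \emph{Messages that were set aside.} Those that are not dead include at most one winner and those set aside at uses $k\le k_1$. They number at most $Kk_0^{10}\mu^{16}$. Fix a unit vector $\B o\in\mathbb R^d$. Take a maximal set of unit vectors within angle $\frac\pi4$ of $\B o$, with mutual angles at least $2\phi$. It has at least $A_d(\frac\pi4)/A_d(2\phi)$ elements. By \eqref{eq:cap} this grows at least as $\mu^{(d-1)/2}$, which suffices for large $\mu_1$ because $d\ge35$. Give these messages distinct vectors from the set.

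The active messages will receive vectors with $\ip{\B\omega}{\B o}\le0$. By step 1, it then remains only to separate the active messages from one another.

3) \emph{Greedy choice for the active messages.} Associate with an active message $m$ the point
\[
\B q_m=(\hat p_m,\sqrt{u_m}\,\B\omega_m)\in\mathbb R^{1+d},
\]
which satisfies $\|\B q_m\|^2\le T+\hat b_m$. If $\B y\in\cK_m(\theta)$, the unit vector $\B t=(r_d,\B y')/\|\B y\|$ satisfies $\ip{\B q_m}{\B t}>\sqrt T$, because $p_m\le\hat p_m$. Hence
\[
\|\B q_m-\sqrt T\,\B t\|^2<\|\B q_m\|^2-T\le\hat b_m .
\]
It is thus enough to process the messages in order of decreasing $\hat b$, choosing $\B\omega_m$ so that $\|\B q_m-\B q_l\|>2\hat b_l^{1/2}$ for all earlier $l$. We show that a uniformly random $\B\omega_m$ fails with probability less than $\frac12$. A good choice then exists in the required hemisphere.

4) \emph{Probability of failure.} Put $\B q=(\hat p_m,\sqrt{u_m}\,\B o)$. By rotational symmetry, the probability of a conflict with $l$ is unchanged if we fix $\B q_m=\B q$ and make $\B\omega_l$ uniform instead.

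Since $T\ge\frac12\mu^2n>\hat u_m+1$ and $\hat b_m>0$, we have $\hat p_m>0$, and so $r_d>0$. Let $\B v$ be the unit vector in the direction of the past outputs, and consider the reference point
\[
\tilde{\B q}=\big(\ip{\hat{\B X}}{\B v},X_d,\dots,X_1\big).
\]
The direction $\B\omega$ of its last $d$ coordinates is uniform, and independent of $\cT$ and of the labels. Suppose that the reference has the labels of message $l$. Then \eqref{eq:labels} and \eqref{eq:err} show that $\tilde{\B q}$ is within distance $2$ of $(\hat p_l,\sqrt{u_l}\,\B\omega)$. By \eqref{eq:dom}, the sum of the conflict probabilities is at most
\begin{equation}\label{eq:conflict}
M\,\Prob\Big[\hat b>0,\ \|\tilde{\B q}-\B q\|\le2\hat b^{1/2}+2\,\Big|\,\cT\Big].
\end{equation}

Split this event according to $j\le\hat b<j+1$, for $j=0,1,\dots$. On the $j$th part, $\|\tilde{\B q}\|^2\ge T+j-2$ by \eqref{eq:refb}. Moreover $\tilde{\B q}$ lies in a fixed ball of radius $2\sqrt{j+1}+2$, which can be covered by $(4\sqrt{j+1}+5)^{d+1}$ unit balls.

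Consider one unit ball, and a unit vector $\B t$ whose ray contains its center. If $\tilde{\B q}$ is in this ball, its distance from the ray is at most one, so that
\[
\ip{\tilde{\B q}}{\B t}_+^2\ge\|\tilde{\B q}\|^2-1\ge T+j-3 .
\]
But $\ip{\tilde{\B q}}{\B t}$ is the inner product of $\hat{\B X}$ with a fixed unit vector of $\mathbb R^n$. By Lemma~\ref{le:ref} with $k=0$, \eqref{eq:conflict} is at most
\[
Kc\sum_{j\ge0}\big(4\sqrt{j+1}+5\big)^{d+1}e^{-j/2}.
\]
This is less than $\frac12$ for small $c$, independently of $n$ and $\mu$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
For any $\theta<\frac\pi2$, a maximal set of words with mutual angles at least $2\theta$ is a $\theta$-packing without feedback. Since $\sin2\phi\le2\sin\phi$, its density is at least
\begin{equation}\label{eq:gv}
A_n(\theta)/A_n(2\theta)\ge2^{-(n-1)} .
\end{equation}
This settles $n<8k_0\mu_1$. If $\lfloor c/A_n(\theta)\rfloor=0$, a single message has density above $c$. In the remaining case the code of Section~\ref{sec:pack} has density at least $c/2$, and we must check that it is a packing.

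For $\mu>\mu_1$ this is Lemma~\ref{le:last}. For $\mu\le\mu_1$ we have $k_0\le k_1<4k_0\mu_1\le n/2$. By Lemma~\ref{le:deal}, the number of active messages at time $k_1$ is at most $Kc\,(e\mu_1)^{4k_0\mu_1}$, which is less than one for small $c$. So every message has either died or entered the tournament. By Lemma~\ref{le:duel}, only the last winner can have $\B y$ in its cone.

For the complexity statement take $\mu_1\ge1/\sin\theta_1$, so that $\mu\le\mu_1$. By the proof of Lemma~\ref{le:deal}, there are polynomially many classes, moves, and messages set aside. As in enumerative coding \cite{Cover73}, both terminals store only the sizes of the classes, and identify an active message by its class and its rank in that class. Moves are assigned to consecutive blocks of ranks, and each new class is ordered by concatenating the blocks that enter it.

A rank can then be followed forwards or backwards in time by additions and comparisons. This gives the symbols of the transmitted message, and the index and unspent energy of each message set aside. The duels are simulated directly, and the decoder outputs the last winner.
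\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:univ}]
We claim that there is $\kappa\ge1$ such that a $\theta$-packing of density at least $2^{-\kappa}$ exists whenever $A_n(\theta)\le2^{-nR_0}$. If $\theta\ge\frac\pi2$, a single message suffices. Otherwise \eqref{eq:cap} gives $\sin^{n-1}\theta\le\sqrt{2\pi n}\,2^{-nR_0}$. Hence $\sin\theta\le2^{-R_0/2}$ once $n$ exceeds a bound depending only on $R_0$, and Theorem~\ref{th:main} applies. For smaller $n$ we use \eqref{eq:gv}.

For a), choose $\theta$ with $A_n(\theta)=2^{-\kappa}/M$. The packing has at least $M$ messages, and we keep $M$ of them. Its maximal error probability is at most $P(\theta)=\underline P_e(2^\kappa M)$ by Theorem~\ref{th:inv}. For b), choose $\theta=\theta_e$. In both cases the opposite inequality follows from Theorem~\ref{th:conv}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:chi}]
The cone of half-angle $\theta_e$ is a test with missed detection probability $P_e$ and false alarm probability $A_n(\theta_e)$, for every $\sigma$. The Neyman-Pearson lemma gives $\overline R\le\overline R_\chi$.

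For $0<\theta<\frac\pi2$, define $\sigma>1$ by $\sigma-1/\sigma=\sqrt\Omega\cos\theta$, and let $\lambda=n\sigma^2\tan^2\theta$. Then $\|\alpha\B x\|=\sigma\sqrt n/\cos\theta$. With $\B x$ along the first axis, the ball of the test is
\[
y_1\ge\cos\theta\;\frac{\|\B y\|^2+n\sigma^2}{2\sigma\sqrt n},
\]
and it is contained in the closed cone of half-angle $\theta$. It shrinks to a point as $\theta\to0$, and tends to the half-space $y_1>0$ as $\theta\to\frac\pi2$. By continuity we can fix $\theta$ so that $P_{\rm MD}=P_e$. Then $\theta\ge\theta_e$.

After dividing $\B y$ by $\sigma$, $P_{\rm FA}$ is the standard Gaussian measure of the set $\{V\le0\}$, where
\[
V=\tfrac12\big(\cot^2\theta\,\|\B y-\B a\|^2-n\big),\qquad\|\B a\|^2=n/\cos^2\theta .
\]
The standard Gaussian law has density $\sin^n\theta\;e^V$ with respect to $\mathcal N(\B a\cos^2\theta,\sin^2\theta\,\B I_n)$. Under the latter law, $V$ is $\frac12\cos^2\theta$ times a $\chi^2$ variable of order $n$ and non-centrality $s=n\tan^2\theta$, with its mean removed. So $V$ has mean zero and variance $\frac n2\cos^2\theta\,(1+\sin^2\theta)\le n\cos^2\theta$.

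The density $h$ of $V$ is log-concave. Indeed, the $\chi^2$ density is proportional to $e^{-t/2}t^{n/2-1}\prod_l(1+st/j_l^2)$, where the $j_l$ are the positive zeros of the Bessel function of order $n/2-1$. Let $G$ be the distribution function of $V$. A log-concave density on the line with mean zero satisfies $G(0)\ge1/e$ \cite{Grunbaum60} and $h(0)\ge e^{-1}\sup h$ \cite{Fradelizi97}. Also $\sup h\ge(12\operatorname{Var}V)^{-1/2}$, by comparison with a uniform law.

Since $G$ is log-concave, $G(-t)\le G(0)e^{-th(0)/G(0)}$. Therefore
\begin{align*}
\frac{P_{\rm FA}}{\sin^n\theta}&=G(0)-\int_0^\infty e^{-t}G(-t)\,dt\\
&\ge\Big(\frac1{G(0)}+\frac1{h(0)}\Big)^{-1}\ge\frac1{e\,(1+\sqrt{12n}\cos\theta)} .
\end{align*}
Both upper bounds in \eqref{eq:cap}, and $n\ge2$, now give
\[
\frac{A_n(\theta)}{P_{\rm FA}}\le\frac e{\sin\theta}\Big(\frac12+\sqrt{\frac{12}\pi}\Big)\le\frac8{\sin\theta}\le8\,A_n(\theta)^{-\frac1{n-1}} .
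\]
As $A_n(\theta)\ge A_n(\theta_e)$, we conclude that $1/P_{\rm FA}\le8\,A_n(\theta_e)^{-n/(n-1)}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:adv}]
The condition $\|\B y-\B x(m,\B y)\|^2<E\sin^2\theta$ is equivalent to
\begin{equation}\label{eq:ball}
2\ip{\B x(m,\B y)}{\B y}>\|\B y\|^2+E\cos^2\theta .
\end{equation}
It implies $\B y\in\cK_m(\theta)$, so Theorem~\ref{th:main} gives the lower bound. Conversely, for a code that corrects all such noise, the $M$ sets defined by \eqref{eq:ball} are disjoint. Consider the shell $\big|\|\B y\|-\sqrt E\cos\theta\big|<\epsilon$. By \eqref{eq:inv}, each set fills the same fraction of it as for a fixed word. This fraction tends to $A_n(\theta)$ as $\epsilon\to0$, and so $MA_n(\theta)\le1$.
\end{IEEEproof}

\end{document}
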